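# A Short Proof of the Complexity Classification of Graph Neural Network Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Sandrock, Gärtner and Malhotra classified the data complexity of five explainability queries for bounded Graph Neural Networks (GNNs). The queries are complete for coNP, $\Sigma_2^{\mathsf P}$, $\mathsf{FP}^{\mathsf{NP}}$, #P and NP, and all are fixed-parameter tractable in the treewidth of the input graph. We give a simpler proof of the whole classification. First, all five lower bounds hold for a single GNN with one layer and one attribute, which tests whether every node has neighbours of both colours. Explaining its rejections amounts to two-colouring a hypergraph, and no reduction has to verify its own encoding. Second, tractability follows from one gluing lemma for the computation of a GNN. The proof uses neither a logical characterisation of GNNs nor Courcelle's theorem, and it gives explicit running times.

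## 1 Introduction

We revisit the cost of explaining the prediction of a fixed GNN on a given graph. A factual explanation is a set of edges and attribute values that forces the prediction. A counterfactual explanation is a set of edits that reverses it. Sandrock et al. (2026) turned these notions into five computational problems and obtained the following classification.

**Table 1:** The classification. The last column gives the running times proved here, up to polynomial factors, with $w=\mathrm{tw}(G)+1$.

| Query | Task | Class | Time |
|---|---|---|---|
| CSR | Test a proposed sufficient reason. | coNP | $2^{O(w)}$ |
| MSR | Test for a sufficient reason of size $\le k$. | $\Sigma_2^{\mathsf P}$ | $2^{2^{O(w)}}$ |
| FMSR | Output an inclusion-minimal sufficient reason. | $\mathsf{FP}^{\mathsf{NP}}$ | $2^{O(w)}$ |
| CC | Count the completions with unchanged prediction. | #P | $2^{O(w)}$ |
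| MCR | Test whether $\le k$ edits reverse the prediction. | NP | $2^{O(w)}$ |

**Main Theorem** (Sandrock et al., 2026). *For every fixed bounded AC-GNN with a final bounded readout, each query belongs to its class in Table 1 and is fixed-parameter tractable in the treewidth of the input graph. Each query is hard for its class for some fixed GNN of this kind.*

The original proof first identifies these GNNs with a graded modal logic, using results of Cuenca Grau et al. (2026). It then designs five sentences for the five lower bounds. For tractability, it translates the queries into monadic second-order logic and applies three versions of Courcelle's theorem. We replace these steps with two direct arguments.

**One classifier for all lower bounds.** An explanation may leave any edge or attribute unspecified, including those that encode the instance of a reduction. The original reductions for MSR and FMSR therefore give nodes types, make the GNN check types and incidences, and prove that every sufficient reason contains the entire encoding. For MSR this takes eight attributes and four conjoined sentences. We instead explain a *rejected* graph for which damage to the encoding never helps to obtain acceptance. The encoding then needs no protection, and one attribute and one layer suffice for all five queries.

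**Tractability without logic.** In a bounded GNN, the sequence of features of a node ranges over a finite set. We guess these sequences and check the update equations along a tree decomposition. One table then answers four of the queries, and a second answers MSR.

**Organisation of the paper.** Section 2 credits earlier work. Sections 3 and 4 give the definitions. Section 5 proves completeness (Theorems 1–5) and Section 6 proves tractability (Theorem 6). Together they establish the Main Theorem. Section 7 discusses its scope. All proofs appear in full in the main text.

## 2 Related Work

**Complexity of explanations.** Barceló et al. (2020) studied CSR, MSR, CC and MCR with the classifier as part of the input. The graph versions are due to Sandrock et al. (2026). We keep their routine membership arguments, including greedy deletion. We also keep their source problems for MSR, CC and MCR, counting vertex covers where they count the complementary independent sets. The use of vertex cover for MCR already appears in Barceló et al. (2020). For MSR, we follow Sandrock et al. in letting a tight budget select one of two bits per existential variable. This device is familiar from work on shortest implicants (Umans, 2001).

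**Total domination and hypergraph colouring.** Our classifier accepts when both colour classes are total dominating sets. The existence of such a partition is NP-complete (Heggernes & Telle, 1998). Its connection with hypergraph two-colouring is well known (see Henning & Yeo, 2013), and incidence-graph encodings are standard. Our observation is that a doubled incidence graph also preserves sufficient reasons and counterfactual distances.

**Algorithms on tree decompositions.** The original tractability proof rests on Courcelle (1990), Arnborg et al. (1991) and Courcelle et al. (2001). Ours uses the classical technique of storing labels and truncated neighbour counts on a separator, as in Telle & Proskurowski (1997) and in Pilipczuk's (2011) algorithm for a counting modal logic. Handling a further quantifier by passing to sets of states is also standard (see Capelli & Mengel, 2018). We prove what we need of these techniques.

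## 3 Preliminaries

**Graphs, partial instances, and completions.** A graph $G=(V,E,\lambda)$ is finite, simple and undirected, with attributes $\lambda:V\to\{0,1\}^m$. It has one *bit* for each edge and one for each attribute of each node. A *variant* of $G$ is a graph $(V,E',\lambda')$ with $E'\subseteq E$, so the variants are exactly the assignments of values to these bits. The *distance* of a variant from $G$ is the number of bits on which they differ.

A *partial instance* is a set $S$ of bits, regarded as fixed to their values in $G$. Its size is $|S|$, and its *completions* are the variants that agree with $G$ on $S$. These are the definitions of Sandrock et al. (2026) in set notation.

**GNNs.** An aggregate-combine GNN (AC-GNN) $\mathcal M$ with $L$ layers and a final readout starts from $h^{(0)}=\lambda$ and computes

$$h^{(l+1)}(v)=\mathrm{comb}^{(l)}\Big(h^{(l)}(v),\ \mathrm{agg}^{(l)}\{\!\{h^{(l)}(u):uv\in E\}\!\}\Big)\qquad(0\le l<L).\tag{1}$$

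Its prediction is $\mathcal M(G)=\mathrm{cls}(\mathrm{read}\{\!\{h^{(L)}(v):v\in V\}\!\})\in\{0,1\}$. We say that it *accepts* $G$ if $\mathcal M(G)=1$.

To *cap* a multiset at $K$ is to replace each multiplicity $r$ by $\min(K,r)$. The GNN is *bounded* if, for some constant $K$, capping the argument changes the value of no $\mathrm{agg}^{(l)}$ and does not change the value of $\mathrm{read}$. All GNNs below are bounded.

There are finitely many capped multisets over a finite set. By induction on $l$, the feature $h^{(l)}(v)$ therefore ranges over a finite set $A_l$ independent of $G$. A fixed GNN is thus described by finite tables and can be evaluated in polynomial time.

**Computational complexity.** The GNN is never part of the input. As in the original classification, hardness refers to polynomial-time many-one reductions for decision problems, and to polynomial-time Turing reductions for search and counting problems.

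A *tree decomposition* of $G$ is a tree of subsets of $V$, called bags, in which every edge lies within a bag and the bags containing any given node form a nonempty subtree. Its width is the largest bag size minus one. The *treewidth* $\mathrm{tw}(G)$ is the least possible width. A query is *fixed-parameter tractable* in the treewidth if it is solvable in time $f(\mathrm{tw}(G))\,|G|^{O(1)}$ for a computable $f$.

A *hypergraph* $H$ consists of a set $P$ of *points* and a family of subsets of $P$, its *hyperedges*. We assume that there is at least one hyperedge and that every point lies in one. A colouring $c:P\to\{0,1\}$ is *proper* if every hyperedge contains both colours.

We use only the following textbook results.

- **(F1)** Deciding whether a hypergraph has a proper colouring is NP-complete (Lovász, 1973).
- **(F2)** Deciding the truth of $\exists X\forall Y\,\psi$, with $\psi$ in disjunctive normal form, is $\Sigma_2^{\mathsf P}$-complete (Stockmeyer, 1976).
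- **(F3)** Deciding whether a graph has a vertex cover of size at most $k$ is NP-complete (Karp, 1972). Counting all vertex covers is #P-complete (Provan & Ball, 1983).
- **(F4)** A tree decomposition of width at most $4\,\mathrm{tw}(G)+4$ can be computed in time $2^{O(\mathrm{tw}(G))}|G|^{O(1)}$ (Cygan et al., 2015, Chapter 7).

## 4 Formal Explanation Queries

Fix a GNN $\mathcal M$. A *counterfactual* for $G$ is a variant $G'$ with $\mathcal M(G')\ne\mathcal M(G)$. A partial instance is *sufficient*, or a *sufficient reason*, if none of its completions is a counterfactual. The set of all bits is sufficient, and so is every superset of a sufficient set.

> **CheckSufficientReason (CSR).** Given $G$ and $S$, is $S$ sufficient?
>
> **MinimumSufficientReason (MSR).** Given $G$ and $k$, is some $S$ with $|S|\le k$ sufficient?
>
> **FindMinimalSufficientReason (FMSR).** Given $G$, output a sufficient set with no sufficient proper subset.
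>
> **CountCompletions (CC).** Given $G$ and $S$, how many completions of $S$ have prediction $\mathcal M(G)$?
>
> **MinimumChangeRequired (MCR).** Given $G$ and $k$, does some counterfactual have distance at most $k$?

## 5 Computational Complexity of Explaining One GNN

All lower bounds concern the following classifier on graphs with one attribute, which we call the colour:

$$\mathcal M_*(G)=1\iff\text{every node has a neighbour of colour }0\text{ and a neighbour of colour }1.$$

This is a one-layer GNN with $K=1$. The aggregation returns $1$ if both colours occur and $0$ otherwise. The combination returns this value, the readout is the minimum, and the classification head is the identity.

Given a hypergraph $H$ with a colouring $c$, define the graph $G(H,c)$ as follows. Each point $p\in P$ is a node of colour $c(p)$. Each hyperedge $e$ contributes two nodes $e^0$ and $e^1$, of colours $0$ and $1$, both joined to the points of $e$. There are no other edges. We identify each point with its colour bit.

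**Lemma 1.** *Let $c$ be an improper colouring of $H$, and let $G=G(H,c)$.*

*(a) For every colouring $c'$, the GNN $\mathcal M_*$ accepts $G(H,c')$ if and only if $c'$ is proper. In particular, it rejects $G$.*

*(b) A partial instance $S$ is sufficient for $G$ if and only if no proper colouring agrees with $c$ on $S\cap P$.*

*(c) $G$ has a counterfactual at distance at most $k$ if and only if some proper colouring differs from $c$ on at most $k$ points.*

*Proof.* In $G(H,c')$, each point is adjacent to some pair $e^0,e^1$ and so sees both colours. The nodes $e^0,e^1$ see both colours exactly when $e$ contains both. This proves (a).

Let $G'$ be any accepted variant of $G$, and let $c'$ be its colouring of the points. The neighbours of $e^0$ in $G'$ lie in $e$, so $c'$ is proper. By (a), $G(H,c')$ is also accepted, and it differs from $G$ only on bits where $G'$ does. In (b) and (c) it therefore suffices to consider counterfactuals of the form $G(H,c')$, and both claims follow from (a). □

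In Theorems 1–5, membership holds for every fixed GNN and uses only polynomial-time evaluation. Hardness holds for $\mathcal M_*$, and each construction takes polynomial time.

**Theorem 1.** *CSR is coNP-complete.*

*Proof.* For membership, a counterfactual completion certifies that $S$ is not sufficient.

For hardness, take a hypergraph $H$ with the all-zero colouring $\mathbf 0$. By Lemma 1(b), the empty set is sufficient for $G(H,\mathbf 0)$ exactly when $H$ has no proper colouring. Apply (F1). □

For the minimisation problem, we build disjoint blocks of points, each of which every sufficient reason must meet. The budget allows one point per block, and this choice encodes the existential assignment.

**Theorem 2.** *MSR is $\Sigma_2^{\mathsf P}$-complete.*

*Proof.* For membership, guess $S$ with $|S|\le k$ and ask a CSR oracle.

For hardness, take $\Psi=\exists X\forall Y\,\psi$ as in (F2), with $X=\{x_1,\dots,x_n\}$ and $n\ge1$. In polynomial time we can either find a satisfying assignment $(\alpha_0,\beta_0)$ of the DNF $\psi$ or see that none exists. In the latter case $\Psi$ is false, and we replace it by the false instance $\exists x_1\forall y\,y$. So assume that $(\alpha_0,\beta_0)$ is given.

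The points of $H$ are all literals over $X\cup Y$, together with new points $a_0,\dots,a_n$ and $b_1,\dots,b_n$. The hyperedges are of three types:

1. $\{y,\neg y\}$, for each $y\in Y$;
2. $\{a_i,b_i\}$, $\{a_0,b_i,x_i\}$ and $\{a_0,b_i,\neg x_i\}$, for $1\le i\le n$;
3. $T\cup\{a_0,\dots,a_n\}$, for each term $T$ of $\psi$, viewed as a set of literals.

Let $c$ give colour $1$ to every $a_i$ and every $X$-literal, colour $0$ to every $b_i$, and to each $Y$-literal its truth value under $\beta_0$. A term satisfied by $(\alpha_0,\beta_0)$ yields a hyperedge coloured entirely $1$, so $c$ is improper and Lemma 1 applies. We claim that $\Psi$ is true if and only if $G(H,c)$ has a sufficient reason of size at most $n+1$.

Suppose that the assignment $\alpha$ to $X$ witnesses $\Psi$. Let $S$ consist of $a_0$ and the $n$ literals that $\alpha$ makes true. Consider a proper colouring that agrees with $c$ on $S$, and is thus $1$ on $S$. Type 2 forces every $b_i$ to be $0$, and then every $a_i$ to be $1$. Type 1 forces the colours of the $Y$-literals to be their truth values under some assignment $\beta$. Some term is true under $(\alpha,\beta)$, and its hyperedge is coloured entirely $1$. This is a contradiction, so $S$ is sufficient.

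Conversely, let $S$ be sufficient with $|S|\le n+1$. Consider the disjoint blocks

$$B_0=\{a_0\},\qquad B_i=\{a_i,b_i,x_i,\neg x_i\}\quad(1\le i\le n).$$

Flipping $c$ on any one block gives a proper colouring. Indeed, type 1 is unaffected. Each hyperedge of type 2 contains two oppositely coloured points of a common block, and these remain opposite. In each hyperedge of type 3, exactly one of $a_0,\dots,a_n$ becomes $0$. Hence $S$ meets all $n+1$ blocks, so it consists of one point from each block and nothing else.

In particular, some assignment $\alpha$ to $X$ makes every literal in $S$ true. Given any assignment $\beta$ to $Y$, colour all literals by their truth values under $(\alpha,\beta)$, and keep every $a_i$ at $1$ and every $b_i$ at $0$. This colouring agrees with $c$ on $S$, so it is improper. Every hyperedge of type 1 or 2 contains both colours, so some hyperedge of type 3 is monochromatic. It contains $a_0$, so all literals of its term are true. Thus $\psi(\alpha,\beta)$ holds for every $\beta$, and $\Psi$ is true. □

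The search problem needs no new construction.

**Theorem 3.** *FMSR is $\mathsf{FP}^{\mathsf{NP}}$-complete.*

*Proof.* For membership, start with all bits and visit each once, discarding it if a CSR oracle reports that the remaining set is sufficient. The result is sufficient. It is minimal because subsets of insufficient sets are insufficient, so a retained bit never becomes removable later.

For hardness, note that a minimal sufficient reason is empty exactly when the empty set is sufficient. By the proof of Theorem 1, any valid answer on $G(H,\mathbf 0)$ therefore decides whether $H$ has a proper colouring. By (F1), an FMSR oracle can replace the oracle of any $\mathsf{FP}^{\mathsf{NP}}$ computation. □

The last two queries share one instance. Let $J$ be a graph as in (F3). We may assume that $J$ has an edge and no isolated nodes, since an isolated node doubles the number of vertex covers and leaves their minimum size unchanged. The hypergraph $H_J$ has the nodes of $J$ as points and, for each edge $uv$ of $J$, a new point $p_{uv}$ and the hyperedge $\{u,v,p_{uv}\}$. For $C\subseteq V(J)$, let $\mathbf 1_C$ be the colouring that is $1$ exactly on $C$. It gives every $p_{uv}$ colour $0$, so

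$$\mathbf 1_C\text{ is proper}\iff C\text{ is a vertex cover of }J.\tag{2}$$

**Theorem 4.** *CC is #P-complete.*

*Proof.* For membership, guess the bits outside $S$ and accept if the prediction is unchanged.

For hardness, take $G(H_J,\mathbf 0)$ and let $S$ contain all bits except the colours of $V(J)$. The completions are the graphs $G(H_J,\mathbf 1_C)$ with $C\subseteq V(J)$. By Lemma 1(a) and (2), the answer is $2^{|V(J)|}$ minus the number of vertex covers of $J$. Apply (F3). □

**Theorem 5.** *MCR is NP-complete.*

*Proof.* For membership, the counterfactual is a certificate.

For hardness, take $G(H_J,\mathbf 0)$ again. By (2), a vertex cover of size at most $k$ gives a proper colouring with at most $k$ points of colour $1$. Conversely, the points of colour $1$ in such a colouring meet every hyperedge. Replacing each $p_{uv}$ among them by $u$ gives a vertex cover of size at most $k$. Apply Lemma 1(c) and (F3). □

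## 6 Direct Algorithms for Bounded-treewidth Graphs

We now fix an arbitrary bounded GNN $\mathcal M$ and put $w=\mathrm{tw}(G)+1$. Constants may depend on $\mathcal M$, and we assume $V\neq\emptyset$.

**Theorem 6.** *CSR, FMSR, CC and MCR can be solved in time $2^{O(w)}|G|^{O(1)}$, and MSR in time $2^{2^{O(w)}}|G|^{O(1)}$.*

The algorithm assembles the computations of $\mathcal M$ on all variants of $G$ from small pieces.

**Runs.** A *history* is an element of the finite set $A=A_0\times\dots\times A_L$. Take an edge set $F\subseteq E$ and a labelling $h=(h^{(0)},\dots,h^{(L)}):V\to A$. A node $v$ is *consistent* if the equations (1) hold at $v$ with $F$ in place of $E$. The pair $(F,h)$ is a *run* if all nodes are consistent. Since (1) determines each layer from the previous one, $(F,h)\mapsto(V,F,h^{(0)})$ is a bijection from runs to variants.

The identity $\min(K,\sum_i r_i)=\min(K,\sum_i\min(K,r_i))$ shows that we may cap multisets before adding them, or before projecting histories to one layer, without changing the capped result. Consistency at $v$ therefore depends only on $h(v)$ and the capped multiset of its neighbours' histories. Likewise, the prediction of a run depends only on the capped multiset of all histories.

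**Pieces.** A *piece* is a set $U\subseteq V\cup E$. Its bits are its edges and the attributes of its nodes. The *star* of a node $v$ consists of $v$ and its incident edges. We say that $U$ *touches* $v$ if it meets this star. A touched node is *inner* if $U$ contains its whole star, and is a *boundary* node otherwise.

We arrange pieces in a binary tree. Compute a tree decomposition by (F4) and root it. For each $z\in V\cup E$, choose a bag containing $z$ (both endpoints, if $z$ is an edge) and attach to it a copy of itself as a new leaf marked $z$. Duplicate bags so that each has at most two children. Assign to each bag the piece formed by the marks in its subtree.

A boundary node of this piece occurs in a bag inside the subtree and in one outside, and hence in the bag itself. So each piece has $O(w)$ boundary nodes. Finally, delete empty pieces and contract those with a single child. The root is now $V\cup E$, the leaves are singletons, and every non-leaf piece is the disjoint union of its two children.

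**States.** A *partial run* on $U$ is a pair $(F,h)$ in which $F\subseteq U\cap E$, the map $h$ assigns histories to the touched nodes, and every inner node is consistent. It gives values to the bits of $U$ through $F$ and $h^{(0)}$. Its *state* records:

- for each boundary node $v$, the history $h(v)$ and the capped multiset $\{\!\{h(u):uv\in F\}\!\}$;
- the capped multiset of the histories of the inner nodes.

Each piece of the tree has $2^{O(w)}$ possible states. At the root all nodes are inner, so partial runs are runs and the state determines the prediction. A leaf touches at most two nodes, so its partial runs can be listed directly.

**Lemma 2.** *Let $U$ be the disjoint union of pieces $U_1$ and $U_2$. There is a partial operation $\circ$ on their states, computable in polynomial time, with the following property. Restriction is a bijection from partial runs on $U$ to those pairs of partial runs on $U_1,U_2$ whose states $q_1,q_2$ have $q_1\circ q_2$ defined. The partial run on $U$ then has state $q_1\circ q_2$.*

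*Proof.* Call a node *shared* if both $U_1$ and $U_2$ touch it. A shared node is a boundary node of both. A node touched by only one $U_i$ has the same part of its star in $U$ as in $U_i$, so gluing changes neither its status nor its neighbours.

A partial run on $U$ restricts to a partial run on each $U_i$, and these restrictions determine it. Conversely, two partial runs combine to one on $U$ exactly when they give the same history to each shared node, and each shared node that is inner in $U$ is consistent. Both conditions can be checked from $q_1$ and $q_2$, by adding the two neighbour multisets at each shared node.

These sums, capped, and the entries of the unshared boundary nodes give the boundary data for $U$. To obtain the inner multiset, add the two inner multisets and the histories of the shared nodes that have become inner, and cap. This defines $q_1\circ q_2$. □

*Proof of Theorem 6.* Given a partial instance $S$, let $N_U(q,d)$ count the partial runs on $U$ that have state $q$, agree with $G$ on the bits of $U$ that lie in $S$, and differ from $G$ on exactly $d$ bits of $U$. At a leaf we compute this by enumeration. The bits of two children partition those of their parent, so Lemma 2 gives

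$$N_U(q,d)=\sum_{q_1\circ q_2=q}\ \sum_{d_1+d_2=d}N_{U_1}(q_1,d_1)\,N_{U_2}(q_2,d_2).$$

Here $d\le|E|+m|V|$, and every entry is at most $2^{|E|}|A|^{|V|}$. All tables are thus computed in time $2^{O(w)}|G|^{O(1)}$. The root table counts the completions of $S$ by prediction and distance. This answers CC and CSR, and with $S=\emptyset$ it answers MCR. The greedy procedure of Theorem 3 solves FMSR with one CSR call per bit.

For MSR, let $R$ be a set of bits of $U$. Write $Q_U(R)$ for the set of states of the partial runs on $U$ that agree with $G$ on $R$. If $R$ splits into $R_1$ and $R_2$ over the two children, Lemma 2 gives

$$Q_U(R)=Q_{U_1}(R_1)\circ Q_{U_2}(R_2),$$

where the right side is the set of all defined products. Let $s_U(Q)$ be the least $|R|$ with $Q_U(R)=Q$, or $\infty$ if there is none. Leaves are again handled by enumeration. Since $R_1$ and $R_2$ can be chosen independently,

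$$s_U(Q)=\min_{Q_1\circ Q_2=Q}\big(s_{U_1}(Q_1)+s_{U_2}(Q_2)\big).$$

There are $2^{2^{O(w)}}$ sets of states per piece, which gives the stated time. At the root, $R$ is sufficient exactly when every state in $Q_{V\cup E}(R)$ has prediction $\mathcal M(G)$. The minimum size of a sufficient reason is therefore the least $s_{V\cup E}(Q)$ over sets $Q$ with this property. □

## 7 Conclusion, Limitations and Future Work

Theorems 1–6 prove the Main Theorem from two elementary lemmas and the facts (F1)–(F4). They also sharpen it in two ways. The same one-layer GNN is hard for all five queries, already on bipartite graphs. Moreover, the dependence on treewidth is at most doubly exponential, and at most singly exponential for four of the queries.

Sandrock et al. (2026) have further results beyond this classification, which we do not reprove. They remark that their tractability argument covers every classifier definable in monadic second-order logic. Their arXiv version also treats attribute-free graphs and unbounded aggregation.

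The constants in our running times depend on the number of histories, which can grow very quickly with the depth of the GNN. Reducing this dependence, and deciding whether the second exponential for MSR is necessary, are natural next questions.
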